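\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Competitive Energy-Time Way Point Following for Wheeled Mobile Robots Below the Jackknife Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers wheeled mobile robots which must visit way points revealed one at a time in an obstacle-free plane, with free headings and a weighted energy-time cost. The robots can reverse and may tow trailers. For every fixed fleet and every $\alpha<\pi/2$, a deterministic planner is constructed whose cost is at most a constant times that of any plan which knows all way points in advance and keeps its hitch angles within $\alpha$. The planner keeps its own hitch angles below $\pi/2$, though not necessarily below $\alpha$. The constant is very large, but it is independent of the weights and of the number and spacing of the way points. For a robot with four or more trailers the right angle is the threshold: if $\alpha>\pi/2$, no deterministic planner has such a guarantee. For one robot without trailers, a simple randomized rule attains the factor 16 in expectation, whereas concatenating optimal point-to-point maneuvers can lose a factor of order $T^{1/3}$ over $T$ way points. If this robot must hold one positive linear velocity for the whole mission, no planner attains a bounded factor.
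\end{abstract}

\end{frontmatter}

\section{Introduction}

A battery driven robot has to trade the time spent on a mission against the energy consumed. In delivery, inspection and leader following, it must also act before the mission is known, since the next destination often arrives only when the present one has been reached. A wheeled robot cannot slide sideways, so the heading with which it reaches one way point affects the cost of the next. This paper asks how much must be lost by choosing that heading in ignorance of the future.

Single maneuvers are well understood. Dubins~\cite{dubins} and Reeds and Shepp~\cite{rs} found the shortest paths of bounded curvature. Mukherjee et al.~\cite{mukherjee} expressed minimum energy paths of the unicycle by elliptic functions, and Sachkov~\cite{sachkov} determined which of them are globally optimal for a prescribed final pose. Kim and Singh~\cite{ks} treated a weighted energy-time cost with a free terminal heading, for both variable and constant linear velocity. Their aim was real-time computation, and they proposed their closed form arcs as the pieces of a way point planner. A free heading is what a way point leaves to the planner, and their formulation is the starting point of this work. For sequences of way points, Goaoc et al.~\cite{goaoc} studied Dubins paths through well separated points known in advance, and Ma and Casta\~n\'on~\cite{ma} studied receding horizon rules. Robots with trailers are steered through the chained form of Murray and Sastry~\cite{ms}, which S{\o}rdalen~\cite{sordalen} derived for any number of trailers. Jean~\cite{jean} described the singular configurations that arise when hitch angles are right angles.

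Comparison with a clairvoyant optimum is the subject of competitive analysis~\cite{mms}. Friedman and Linial~\cite{fl} posed the problem of following a sequence of convex sets in Euclidean space. Antoniadis et al.~\cite{abn} solved it for affine subspaces, and Bubeck et al.~\cite{blls} solved it in general. Bubeck, Rabani and Sellke~\cite{brs} showed that no bounded ratio exists for two servers following planar convex sets, or for one server following unions of two intervals. Servers with different metrics which are sent to prescribed \emph{points} give the generalized $k$-server problem~\cite{kt}. Sitters and Stougie~\cite{ss} obtained a bounded ratio for $k=2$, and two recent preprints~\cite{gks1,gks2} obtain one for every $k$.

These results do not cover wheeled robots. A way point is a torus of configurations, and the robot's metric is not a norm: with $n$ aligned trailers, a sideways shift $\varepsilon$ costs about $\varepsilon^{1/(n+2)}$. We know of no earlier constant-factor guarantee for arbitrarily spaced way points with free headings, even for one unicycle. The contributions of this work are: (1) a deterministic constant-factor planner for every fleet of reversing robots with trailers, measured against plans whose hitch angles are at most $\alpha<\pi/2$, (2) a proof that no such deterministic planner exists for $\alpha>\pi/2$ and one robot with at least four trailers, (3) for one unicycle, a randomized rule with ratio 16 and a proof that concatenating the optimal maneuvers of~\cite{ks} has unbounded ratio, and (4) a proof that no bounded ratio exists for a unicycle of constant linear velocity.

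Several tools are borrowed. Moving with probability inversely proportional to cost comes from~\cite{raghavan}, and passing requests at random to a subroutine from~\cite{abn,brs}. The derandomization follows~\cite{bbktw}. The lower bound uses the two-interval obstruction of~\cite{brs} and the averaging over adversaries of~\cite{mms}. Theorem~\ref{th:abs} below contains the generalized $k$-server problem, and no novelty is claimed for that case.

Section 2 states the main theorems and develops two formulations of the problem. Section 3 proves the theorems. Section 4 treats constant linear velocity, and Section 5 lists what remains open.

\section{Problem Formulation}

A robot is a tractor with heading $\theta_0$ towing $n\ge0$ trailers with headings $\theta_1,\dots,\theta_n$. Trailer $j$ is attached to the middle of the preceding axle by a link of length $L_j$, and $\phi_j=\theta_{j-1}-\theta_j$ is its hitch angle. The position $p=(x,y)$ of the robot is the middle of its last axle. With unconstrained inputs $v$ and $\omega$, the kinematics are:
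\begin{equation}\label{eq:kin}
\begin{gathered}
v_0=v,\quad \dot\theta_0=\omega,\qquad v_j=v_{j-1}\cos\phi_j,\quad \dot\theta_j=\frac{v_{j-1}}{L_j}\sin\phi_j,\\
\dot x=v_n\cos\theta_n,\qquad \dot y=v_n\sin\theta_n .
\end{gathered}
\end{equation}
The case $n=0$ is the unicycle. A configuration is \emph{regular} if $|\phi_j|<\pi/2$ for all $j$. For a weight $0<\mu<1$, the cost of a maneuver of free duration $T_f$ is:
\begin{equation}\label{eq:cost}
\int_0^{T_f}\Big((1-\mu)+\frac{\mu}{2}(v^2+\omega^2)\Big)dt\ \ge\ \gamma\int_0^{T_f}\sqrt{v^2+\omega^2}\,dt,\qquad \gamma=\sqrt{2\mu(1-\mu)} .
\end{equation}
Equality holds on the control circle $v^2+\omega^2=2(1-\mu)/\mu$ of~\cite{ks}, which can always be arranged by rescaling time. The last integral is called the \emph{length} of the trajectory, and costs are taken to be $\gamma$ times lengths.

A fleet consists of $k$ robots, each with its own trailers and weight. Collisions are not modelled. A \emph{plan} for way points $w_1,\dots,w_T\in\R^2$ specifies at each step $t$ maneuvers after which some robot has position $w_t$. Its cost $J$ is the sum of the costs of all maneuvers, and a parked robot pays nothing. Let $J^*_\alpha$ be the infimum of $J$ over plans which keep all $|\phi_j|\le\alpha$ at all times. Without trailers this is no restriction, and we write $J^*$. A planner is \emph{causal} if step $t$ depends only on $w_1,\dots,w_t$.

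\begin{theorem}\label{th:main}
Fix $k$ robots, their numbers of trailers and link lengths, and $0<\alpha<\pi/2$. There is a constant $C$, depending only on these data, with the following property. For all weights and all initial configurations with $|\phi_j|\le\alpha$, some deterministic causal planner uses only regular configurations and satisfies, for every finite sequence of way points,
\begin{equation}
\boxed{J\le C\,J^*_\alpha .}
\end{equation}
\end{theorem}

\begin{theorem}\label{th:neg}
Consider one robot with $n\ge4$ trailers and a regular initial configuration, and let $\alpha>\pi/2$. For every deterministic causal planner, even one with unrestricted hitch angles, and every $C$, some finite sequence of way points gives
\begin{equation}
\boxed{J> C\,(J^*_\alpha+1).}
\end{equation}
\end{theorem}

Two standard facts are used~\cite{abb}. By Chow's theorem, if the control fields and their brackets span the tangent spaces of a connected manifold, then the infimum of lengths is a finite metric which induces the manifold topology. This applies to chained systems. Also, every shortest trajectory of the unicycle is a normal extremal, and is therefore analytic when traversed at unit speed.

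\subsection{First Formulation}

The first formulation treats one unicycle in the coordinates $(x,y,\theta_0)$. A trajectory of length $\ell$ displaces the robot, perpendicular to its initial or its final heading, by at most
\begin{equation}\label{eq:lat}
\int|v|\,dt\int|\omega|\,dt\le \ell^2/2 .
\end{equation}
Let the next way point be at distance $r>0$, and let $s\in[0,\pi/2]$ be the angle between the heading line and the chord. If $r\le s$, put $\psi=\sqrt{r\sin s}\le s$. The robot can turn by $\psi$ towards the chord, drive $\psi^2/\sin\psi$, turn back, and drive $\psi^2\cot\psi-r\cos s$ in the opposite direction. This \emph{sidestep} reaches the way point with unchanged heading, and its length is at most
\begin{equation}\label{eq:side}
2\psi+\psi^2\cot(\psi/2)\le4\sqrt{r\sin s}.
\end{equation}

\begin{proposition}
There is $c>0$ such that, for all large $T$, some $T$ way points force $J\ge c\,T^{1/3}J^*$ on a unicycle which executes an optimal free-heading maneuver at every step.
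\end{proposition}

\begin{proof}
Let $r=T^{-4/3}$, and take a shortest trajectory from the pose $(0,0,0)$ to the point $(0,r)$. From a pose slightly after its start, the remainder is the only shortest trajectory to that point. Indeed, joining the initial piece to any shortest remainder gives a shortest trajectory, which is analytic. Hence some target $(x',y')$ within $r^2$ of $(0,r)$, in the frame of the robot, has a unique optimal maneuver. By Equation~\ref{eq:side}, its heading change $\Delta$ satisfies $|\Delta|\le4\sqrt r$. Changing the signs of $x,\theta_0,v,\omega$ shows that $(-x',y')$ has a unique optimal maneuver, with heading change $-\Delta$.

Present these two targets alternately. The heading alternates between $0$ and $\Delta$, and by Equation~\ref{eq:lat} the total length is at least $T\sqrt r=T^{1/3}$. Every chord has $y$ component $O(r)$ and $x$ component $O(r^{3/2})$. A robot which first turns to heading $\pi/2$ covers each chord by a straight drive and a sidestep, with length $O(r^{3/4})$. Its total length is $O(1)$.
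\end{proof}

\begin{proposition}
Let a unicycle turn in place by $s$ and drive straight to the way point with probability
\begin{equation}
\boxed{\mathsf p=\min\big\{1,\sqrt{r/s}\big\},}
\end{equation}
and let it sidestep otherwise. Then $\E J\le16J^*$ for every sequence of way points.
\end{proposition}

\begin{proof}
Fix a comparison plan, and let $\Phi$ be five times the angle between the two heading lines. Initially $\Phi=0$. At each step let the comparison robot move first. Suppose it uses length $\ell$ and arrives with its heading line at angle $\sigma$ to the chord. This raises $\Phi$ by at most $5\ell$. Also $r\le\ell$, and $\sqrt{r\sigma}\le\ell$ by Equation~\ref{eq:lat}.

A sidestep leaves $\Phi$ unchanged. A turn changes it by at most $5(\sigma-|s-\sigma|)\le10\sqrt{s\sigma}-5s$. If $r<s$, the planner's expected length plus its expected change of $\Phi$ is therefore at most
\[
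4\sqrt{rs}+\sqrt{r/s}\,\big(s+r+10\sqrt{s\sigma}-5s\big)\le r+10\sqrt{r\sigma}\le11\ell .
\]
If $r\ge s$, it is at most $r+10\sqrt{s\sigma}\le11\ell$. Summing over the steps proves the claim.
\end{proof}

\subsection{Second Formulation}

With trailers or several robots, one chord no longer indicates a good configuration. The second formulation makes way points affine constraints, so that several of them can be combined.

Use four Cartesian frames $e$, rotated by multiples of $\pi/2$. In each frame, the regular configurations with $\cos\theta_n>0$ have the chained coordinates $x$ and $g_s=d^sy/dx^s$, $0\le s\le n+1$ (Appendix A). Let $g$ be the polynomial of degree at most $n+1$ with these derivatives at the current $x$. Encode the configuration by
\[
z=(a,P)\in M\times V,\qquad a=(p,e),\qquad P=y-g(x).
\]
Here $V$ is the space of polynomials on the plane of degree at most $n+1$, and $M=\R^2\times\{1,2,3,4\}$ has the metric $\rho=|p-p'|+\mathbf 1_{e\ne e'}$. Using operator norms for the derivatives, define:
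\begin{equation}\label{eq:gauge}
\|P\|_a=\max_{0\le s\le n+1}|D^sP(p)|^{1/(n+2-s)} .
\end{equation}
This gauge is continuous and vanishes only at $P=0$. For any $\nu\ge n+2$ it satisfies:
\begin{itemize}
\item[(G1)] $\|P+Q\|_a\le\|P\|_a+\|Q\|_a$, and the balls $\mathbb B_a(r)=\{P:\|P\|_a\le r\}$ are compact, convex and symmetric;
\item[(G2)] $\|tP\|_a\le\max\{|t|,|t|^{1/\nu}\}\,\|P\|_a$;
\item[(G3)] $\big|\|P\|_a-\|P\|_b\big|\le\rho(a,b)$.
\end{itemize}
The first two are immediate. For the third, if $\|P\|_a=r$, Taylor's formula gives $|D^sP(p+h)|\le\sum_{i=0}^{n+1-s} r^{n+2-s-i}|h|^i/i!\le(r+|h|)^{n+2-s}$. The metric
\[
d\big((a,P),(b,Q)\big)=\max\Big\{\rho(a,b),\ \sup_{U\in V}\big|\|P-U\|_a-\|Q-U\|_b\big|\Big\}
\]
then obeys:
\begin{equation}\label{eq:metric}
\max\{\rho(a,b),\|P-Q\|_b\}\le d\big((a,P),(b,Q)\big)\le\rho(a,b)+\|P-Q\|_b .
\end{equation}
Let $Y_H$ be the set of encodings with $|g_s|\le H$ for $1\le s\le n+1$. Write $q(z)$ for the encoded configuration, and $d_Q$ for the infimum of lengths through regular configurations. The following lemma is proved in Appendix A.

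\begin{lemma}\label{lem:comp}
For every $H$ there is $C_H$ such that, for $z,z'\in Y_H$ with frames $e,e'$,
\[
d_Q(q(z),q(z'))\le C_H\,d(z,z'),\qquad d(z,z')\le C_H\big(d_Q(q(z),q(z'))+\mathbf 1_{e\ne e'}\big).
\]
\end{lemma}

Now let $X=\prod_{i=1}^kX_i$, where $X_i=M_i\times V_i$, the $M_i$ are arbitrary metric spaces, and the $V_i$ are finite dimensional with gauges as above. Give $X$ the metric $d=\max_id_i$, and put $m=\sum_i(1+\dim V_i)$.

A \emph{box} $A$ leaves each factor either free or \emph{pinned} at a triple $(a,P_A,S_A)$. Here $a\in M_i$, $P_A\in V_i$, and $S_A\subset V_i$ is nonempty, closed, convex and symmetric. For $\lambda\ge1$, the set $A^\lambda\subset X$ has the factor $X_i$ in the free case and $\{a\}\times(P_A+\lambda S_A)$ in the pinned case. A \emph{task} $G$ is a finite list of boxes, and $G^\lambda$ is the union of their sets $A^\lambda$. Nearest points in these sets exist by Equation~\ref{eq:metric}.

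\begin{theorem}\label{th:abs}
For all $m,\nu,n_b$ there are constants $\Lambda,C$ with the following property. In any such space $X$ and from any $z_0$, a deterministic causal rule answers nonempty tasks $G_t$ of at most $n_b$ boxes by points $z_t\in G_t^{\Lambda}$ so that
\[
\sum_td(z_{t-1},z_t)\le C\sum_td(o_{t-1},o_t)\qquad\text{whenever } o_0=z_0\text{ and } o_t\in G_t^1 .
\]
\end{theorem}

\section{Results}

The planner for Theorem~\ref{th:abs} rests on one observation. If the comparison plan has served a recent task and the present task cheaply, it is near both. Their approximate intersection is therefore passed, as a task, to a second planner, which does the same. We show that this recursion has bounded depth and that each level loses a bounded factor.

\subsection{Intersection of Tasks}

Given an old box $A$, a new box $B$ and $\tau>0$, define their \emph{child} factor by factor. If one of the two factors is free, copy the other. Suppose they are pinned at $(a,P_A,S_A)$ and $(b,P_B,S_B)$. Put $S=S_A+\mathbb B_b(2\tau)$ and $I=(P_B+S_B)\cap(P_A+S)$. If $\rho(a,b)>2\tau$ or $I$ is empty, there is no child. Otherwise choose $P\in I$ and pin the factor at $(b,P,2(S_B\cap S))$. The child $A'$ has three properties:
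\begin{itemize}
\item[(W1)] $A'^{\lambda}\subset B^{3\lambda}$;
\item[(W2)] every point of $A'^{\lambda}$ is within $8\lambda\tau$ of $A^{3\lambda}$;
\item[(W3)] if $d(o,A^1)\le\tau$ and $d(o,B^1)\le\tau$, then the child exists and $d(o,A'^1)\le\tau$.
\end{itemize}
Indeed, $P+2\lambda(S_B\cap S)$ lies in both $P_B+3\lambda S_B$ and $P_A+3\lambda S$. This gives (W1). With (G2) and Equation~\ref{eq:metric}, it gives the distance $2\tau+6\lambda\tau$ in (W2). In (W3), the two nearest points are within $2\tau$ of each other. So $\rho(a,b)\le2\tau$, and the one in $B^1$ has its $V_i$ component in $I\subset P+2(S_B\cap S)$.

For tasks $F$ and $G$, let $G\wedge_\tau F$ be the list of all children of an old box in $F$ and a new box in $G$.

A \emph{flat} is a product whose factors are either $X_i$, of rank $1+\dim V_i$, or $\{a\}\times W$ with $W$ an affine subspace, of rank $\dim W$. Its rank is the sum of these, and lies between $0$ and $m$.

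\begin{lemma}\label{lem:cut}
Let $0<\delta\le1/6$, $\Lambda\ge1/\delta$ and $c>0$. Suppose a point $z$, a flat $E$ and a box $B$ satisfy $d(z,E)\le\delta c$ and $d(z,B^\Lambda)\ge c$. Let $Y\subset B^{\delta\Lambda}$ be nonempty, with all its points within $\delta c$ of $E$. Then there is a flat of smaller rank whose distance from each point of $Y$ is at most $4(6\delta)^{1/\nu}d(z,Y)$.
\end{lemma}

\begin{proof}
Note that $d(z,Y)\ge c$. Choose a factor $i$ in which $z$ is at distance at least $c$ from $B^\Lambda$. There $B$ is pinned, at $(b,P_B,S_B)$. Only this factor of $E$ is changed. If it equals $X_i$, replace it by $\{b\}\times V_i$, and the claim follows.

Otherwise it equals $\{a\}\times W$, with $\rho(a,b)\le\delta c$. There is $P_0\in W$ with $d_i(z_i,(b,P_0))\le2\delta c$. Since $c-2\delta c>c/2$, the vector $P_0-P_B$ lies outside the closed, convex, symmetric set $\Lambda S_B+\mathbb B_b(c/2)$. Choose a linear form $h$ with $h(P_0-P_B)=1$ and $|h|\le1$ on this set.

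If $(b,Q)$ is the $i$th component of a point of $Y$, then some $\bar Q\in W$ has $\|Q-\bar Q\|_b\le\delta c$. We have $|h(Q-P_B)|\le\delta$, and $|h(Q-\bar Q)|\le2\delta$ by (G2). Hence $|h(\bar Q-P_B)|\le3\delta$.

Take a point of $Y$ within $2d(z,Y)$ of $z$, with corresponding $\bar Q_1$, and put $U=P_0-\bar Q_1$. This vector is parallel to $W$, and
\[
h(U)\ge1/2,\qquad \|U\|_b\le3\delta c+2d(z,Y)\le3d(z,Y).
\]
Thus $W'=\{Q\in W:h(Q-P_B)=0\}$ is a hyperplane of $W$, and for each $\bar Q$ there is $t$ with $|t|\le6\delta$ and $\bar Q-tU\in W'$. By (G2), $(b,Q)$ is within $\delta c+3(6\delta)^{1/\nu}d(z,Y)$ of $\{b\}\times W'$, which is the new factor.
\end{proof}

\subsection{The Planner}

The planner has levels $0,\dots,N$. Tasks at level $j$ will have at most $b_j=n_b^{2^j}$ boxes. An \emph{address of order $l$} is a word of $l+1$ positive integers, bounded in turn by $b_0,b_0,b_1,\dots,b_{l-1}$. Choose $N=N(m,n_b)$ so that:
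\begin{itemize}
\item[(A)] for any addresses $\xi_0,\dots,\xi_{N-1}$ of orders $0,\dots,N-1$, there are indices $l_0<\dots<l_{m+1}$ such that, for every $s\le m$, the words $\xi_{l_t}$ with $t>s$ share their first $l_s+2$ letters.
\end{itemize}
Such indices exist in every infinite sequence. Take the first index as $l_0$, keep infinitely many later words which share their first $l_0+2$ letters, take the first of those as $l_1$, and continue. K\"onig's lemma then gives a finite $N$.

Set $\Lambda_N=C_N=1$ and $\delta_N=1/6$. For $j=N-1,\dots,0$ in turn, put $\Pi_j=2\prod_{j<i<N}(4/\beta_i)$, choose $0<\delta_j\le\delta_{j+1}$ with
\begin{equation}\label{eq:delta}
16\,\Pi_j(6\delta_j)^{1/\nu}\le\delta_{j+1},
\end{equation}
and define:
\begin{equation}\label{eq:par}
\begin{gathered}
\Lambda_j=\frac{3\Lambda_{j+1}}{\delta_j},\qquad
\epsilon_j=\min\Big\{\frac{\delta_j}{16N\Lambda_{j+1}\Pi_j},\frac1{12C_{j+1}}\Big\},\qquad \Gamma_j=1+4C_{j+1},\\
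\eta_j=\frac1{32\Gamma_j},\qquad K_j=\frac{\Gamma_j+1}{\eta_j\epsilon_j},\qquad \beta_j=\frac1{16K_j\Gamma_j},\qquad C_j=16K_j(\Gamma_j+1).
\end{gathered}
\end{equation}

Each level has a current point, initially $z_0$. It records the tasks it has served, each with the distance $\ell$ that it moved. Lay these tasks along $(0,\infty)$, newest first, each on an interval of length $\ell$. The task covering $s$ has \emph{age} $s$. Ages beyond the record are \emph{blank}.

When level $j<N$ stands at $z$ and receives $G$, it computes $c=d(z,G^{\Lambda_j})$ and $\tau=\epsilon_jc$. If $c=0$, it does nothing. Otherwise it proceeds as follows.
\begin{enumerate}
\item Draw an age uniformly from $(0,\tau)$. The draw is \emph{usable} if it belongs to a task $F$ of recorded length at most $\tau/\beta_j$, and $R=G\wedge_\tau F$ is nonempty.
\item After a usable draw, let $y$ be the point of level $j+1$, and put $D=d(z,y)$ and $c'=d(y,R^{\Lambda_{j+1}})$. \emph{Jump} with probability
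\begin{equation}
\boxed{\mathsf p=\min\Big\{1,\frac{4c}{D+c'}\Big\}.}
\end{equation}
If $D\le2c'$, a jump passes $R$ to level $j+1$ and moves to the new point of that level. If $D>2c'$, it moves to a point of $R^{\Lambda_{j+1}}$ nearest to $y$, and nothing is passed.
\item If there was no jump, move to a nearest point of $G^{\Lambda_j}$.
\item Record $G$ with the distance $\ell$ moved.
\end{enumerate}
By (W1), $R^{\Lambda_{j+1}}\subset G^{\Lambda_j}$. The level therefore always ends in $G^{\Lambda_j}$, and
\begin{equation}\label{eq:basic}
\ell\ge c,\qquad D+c'\ge c .
\end{equation}

\subsection{Depth of the Recursion}

\begin{lemma}\label{lem:depth}
Level $N-1$ never makes a usable draw.
\end{lemma}

\begin{proof}
Suppose it draws a usable task $F_{N-1}$. That task was produced by a usable draw at level $N-2$, and so on. We obtain for each $j<N$ a draw at level $j$, with point $\hat z_j$, new task $G_j$, old task $F_j$ and numbers $c_j,\tau_j$, such that $F_{j+1}=G_j\wedge_{\tau_j}F_j$. Since $F_j$ had age below $\tau_j$,
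\begin{equation}\label{eq:near}
d(\hat z_j,F_j^{\Lambda_j})\le\tau_j .
\end{equation}
Let $j\ge1$, and let $\ell\le\tau_j/\beta_j$ be the recorded length of $F_j$. When $F_j$ was passed, we had $D\le2c'$ and $c'\le\ell$. Hence $c_{j-1}\le3\ell$ and $d(\hat z_{j-1},\hat z_j)\le3\ell+\tau_j$. Both are at most $4c_j/\beta_j$. Summing a geometric series gives:
\begin{equation}\label{eq:scale}
c_j\le\Pi_jc_l,\qquad d(\hat z_j,\hat z_l)\le\Pi_jc_l\qquad(j\le l).
\end{equation}
With Equation~\ref{eq:par}, it follows that:
\begin{equation}\label{eq:step}
8\Lambda_{j+1}\tau_j\le\frac{\delta_lc_l}{2N}\qquad(j\le l).
\end{equation}

For a box $A$ of $F_j$, write $A^*=A^{\Lambda_j}$. A box of $F_l$ arises from one box in each of $F_0,G_0,\dots,G_{l-1}$. It thus has an address of order $l$, whose prefixes are the addresses of its ancestors in the earlier $F_j$. Let $\xi_l$ be the address of a box realizing Equation~\ref{eq:near} at level $l$. Take the indices given by (A), and let $A_s$ be the box of $F_{l_s+1}$ named by the common prefix.

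Write $l=l_s$ and $l'=l_{s+1}$. The box with address $\xi_{l'}$ equals or descends from $A_s$, and so does $A_{s+1}$ if $s<m$. By (W2) and Equations~\ref{eq:near} and~\ref{eq:step}:
\begin{equation}\label{eq:desc}
\hat z_{l'},\text{ and all points of }A_{s+1}^*\text{ if }s<m,\text{ lie within }\delta_{l'}c_{l'}/2\text{ of }A_s^* .
\end{equation}

We claim that for each $s\le m$, some flat $E_s$ of rank at most $m-s$ is within $\delta_lc_l$ of $\hat z_l$ and of every point of $A_s^*$. For $s=0$, take $X$. Given $E_s$, let $B$ be the parent of $A_s$ in $G_l$. Then $A_s^*\subset B^{\delta_l\Lambda_l}$ by (W1), and $d(\hat z_l,B^{\Lambda_l})\ge c_l$. So Lemma~\ref{lem:cut} applies with $Y=A_s^*$.

Equations~\ref{eq:scale} and~\ref{eq:desc} give $d(\hat z_l,Y)\le2\Pi_lc_{l'}$. By Equation~\ref{eq:delta}, all points of $A_s^*$ are within $\delta_{l'}c_{l'}/2$ of a flat $E_{s+1}$ of smaller rank. For $s<m$, Equation~\ref{eq:desc} completes the induction. For $s=m$, the new flat has negative rank, which is impossible.
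\end{proof}

\subsection{Cost of the Planner}

A task passed to a lower level need not be served by the comparison plan. The next lemma therefore allows an arbitrary comparison point $o$.

\begin{lemma}\label{lem:pot}
For each $j$ there is a function $\Phi_j(o)\ge0$, determined by the state of levels $j,\dots,N$, which is $C_j$-Lipschitz in $o\in X$ and initially vanishes at $z_0$. Whenever level $j$ receives a task $G$, we have for every $o$, conditionally on the past,
\begin{equation}\label{eq:pot}
\boxed{\E\ell\le C_jc,\qquad c+\E\,\Delta\Phi_j(o)\le C_j\min\{d(o,G^1),c\}.}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:depth}, level $N$ receives nothing, so $\Phi_N=0$ will do. Assume the statement for $j+1$. Drop the index $j$ from the parameters, write $C'=C_{j+1}$, and assume $c>0$. Put $g=\min\{d(o,G^1),c\}$ and $\Theta=\Phi_{j+1}(o)+d(z,y)$.

\emph{Effect of a move.} A jump has expected length at most $D+C'c'$. Since $\mathsf p(D+c')\le4c$, we get $\E\ell\le\Gamma c\le C_jc$.

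A move without a jump raises $\Theta$ by at most $c$. A jump with $D>2c'$ changes it by $c'-D\le-(D+c')/3$. A jump with $D\le2c'$ changes it, in expectation, by at most $-D-c'+C'\min\{d(o,R^1),c'\}$. By Equation~\ref{eq:basic}, $(1-\mathsf p)c-\mathsf p(D+c')/3\le-c/3$. Given a usable draw, we therefore have:
\begin{equation}\label{eq:theta}
\E\,\Delta\Theta\le-c/3+\mathsf p\,C'\min\{d(o,R^1),c'\}.
\end{equation}
Thus $\E\,\Delta\Theta\le\Gamma c$ after every draw, and $\E\,\Delta\Theta\le-c/4$ after a usable draw with $d(o,R^1)\le\tau$.

\emph{Potential of the record.} If age $s$ belongs to a task $F$ of length $\ell_F$, put $f(s)=d(o,F^1)+\beta\ell_F$. If it is blank, put $f(s)=d(o,z_0)$. Let $\Psi(o)$ be the infimum of the $u\ge0$ for which
\begin{equation}\label{eq:psi}
\big|\{s\in(0,r):f(s)>u+\eta s\}\big|\le u+\eta r\qquad\text{for all }r>0 .
\end{equation}
This function is finite and 1-Lipschitz in $o$, and initially $\Psi(z_0)=0$.

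Recording $G$ shifts the old record by $\ell$ and sets $f=f_0:=d(o,G^1)+\beta\ell$ on $(0,\ell)$. Suppose $u$ satisfied Equation~\ref{eq:psi} before, and let $u'\ge(u-\eta\ell)_+$. For $r>\ell$, the shifted record contributes at most $u+\eta(r-\ell)\le u'+\eta r$ to the new left side at $u'$. The new interval contributes at most $\ell$, and nothing if $u'\ge f_0$. So both $(u-\eta\ell)_++\ell$ and $(u-\eta\ell)_++f_0$ satisfy the new condition.

Put $\psi=\min\{\Psi(o),\eta c\}$. Since $\ell\ge c$, we obtain $\Delta\Psi\le-\psi+\min\{d(o,G^1),\ell\}+\beta\ell$, and hence:
\begin{equation}\label{eq:dpsi}
\E\,\Delta\Psi\le-\psi+\Gamma g+\beta\Gamma c .
\end{equation}

\emph{Combination.} Suppose first that $\Psi(o)<\eta\tau$ and $d(o,G^1)\le\tau$. Equation~\ref{eq:psi}, with $u=\eta\tau$ and $r=\tau$, shows that the drawn age has $f(s)\le\tau$ with probability at least $1-2\eta$. Such an age is not blank, for otherwise $c\le d(z,z_0)+d(z_0,o)+d(o,G^1)\le3\tau<c$. Its task has length at most $\tau/\beta$ and satisfies $d(o,F^1)\le\tau$. By (W3), the draw is usable and $d(o,R^1)\le\tau$. Therefore
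\[
\E\,\Delta\Theta\le-(1-2\eta)c/4+2\eta\Gamma c\le-c/8 .
\]
In the remaining case $\psi+g\ge\eta\epsilon c$, so that $K(\psi+g)\ge(\Gamma+1)c$. In both cases $\E\,\Delta\Theta\le-c/8+K(\psi+g)$. Adding $K$ times Equation~\ref{eq:dpsi} gives
\[
\E\,\Delta(\Theta+K\Psi)\le-c/16+K(\Gamma+1)g .
\]
Take $\Phi_j=16(\Theta+K\Psi)$. Its Lipschitz constant is at most $16(C'+K)\le C_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:abs}]
Give the tasks to level $0$, and let $Z_t\in G_t^{\Lambda_0}$ be its random points. Apply Equation~\ref{eq:pot} with $o=o_t$, and use the Lipschitz bound to pass from $o_{t-1}$ to $o_t$. Summation gives
\[
\E\sum_td(Z_{t-1},Z_t)\le C_0^2\sum_td(o_{t-1},o_t).
\]
To remove the randomness, run a second copy of the planner on the tasks with every $S_A$ replaced by $\Lambda_0S_A$. For this copy, Equation~\ref{eq:pot} gives $\E[\ell+C_0\Delta\Phi_0(o)]\le0$ for every $o\in G_t^{\Lambda_0}$. Average this over the law of $o=Z_t$, which depends only on $G_1,\dots,G_t$. The second copy has finitely many possible outcomes at this step, so one of them makes the average nonpositive. Choose that outcome. This rule is deterministic and causal, and its points lie in $G_t^{\Lambda_0^2}$. The same summation bounds its total movement by $C_0^2\,\E\sum_td(Z_{t-1},Z_t)$. Hence $\Lambda=\Lambda_0^2$ and $C=C_0^4$ suffice.
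\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Use the encoding of Section 2.2, with $\rho$ and the gauge of robot $i$ multiplied by $\gamma_i$. This preserves (G1)--(G3). By compactness, there is $H$ such that $Y_H$ contains the encoding of every configuration with all $|\phi_j|\le\alpha$, in any frame where $|\theta_n|\le\pi/3$.

For a way point $w_t$, let $G_t$ have one box for each robot and each frame. The box leaves the other robots free. It pins the chosen robot to the encodings in $Y_H$ with position $w_t$ in that frame. These form a symmetric convex set centered at $g_1=\dots=g_{n+1}=0$, and dilation by $\Lambda$ replaces $H$ by $\Lambda H$.

Any plan admitted in $J^*_\alpha$ gives points $o_t\in G_t^1$ as follows. Each robot starts in a fixed frame with $|\theta_n|\le\pi/4$, which defines $z_0$. When $|\theta_n|$ reaches $\pi/3$, it changes to a frame with $|\theta_n|\le\pi/4$. Before each change $\theta_n$ turns by at least $\pi/12$, which requires a fixed positive length by Equation~\ref{eq:kin}. By Lemma~\ref{lem:comp}, $\sum_td(o_{t-1},o_t)$ is at most a constant times the cost of the plan.

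Apply Theorem~\ref{th:abs} with $n_b=4k$. At step $t$, choose a box of $G_t$ whose dilate contains $z_t$. Move only its robot $i$, to the configuration encoded by the $i$th component of $z_t$, along a regular trajectory of length at most twice $d_Q$. By Lemma~\ref{lem:comp} for $Y_{\Lambda H}$ and the triangle inequality, each robot pays at most $2C_{\Lambda H}\sum_td(z_{t-1},z_t)$. None of the constants involves the weights.
\end{proof}

\subsection{Jackknifed Robots}

We now prove Theorem~\ref{th:neg}, and may assume $\alpha<\pi$. When $\phi_n$ crosses $\pi/2$, the last axle traces a cusp and $x$ fails as a parameter. We use the slope $u=\tan\theta_n$ and the Legendre coordinates
\[
W_0=ux-y,\qquad W_1=x,\qquad W_{s+1}=dW_s/du ,
\]
where derivatives are taken along driving motions. Appendix A establishes two facts.

First, $(u,W_0,\dots,W_{n+1})$ are global chained coordinates on the set $\Omega_0$ where $|\theta_n|<\pi/2$, $0<\phi_n<\pi$, and $|\phi_j|<\pi/2$ for $j<n$. For a polynomial $P$, let $q(u,P)\in\Omega_0$ have $W_s=P^{(s)}(u)$. Then $u\mapsto q(u,P)$ is a trajectory. The configuration $q_a=q(0,au^5)$ has $\phi_n=\pi/2$. Let $\mathcal U$ be the connected open set of configurations which are regular or in $\Omega_0$, and have all $|\phi_j|<\alpha$. Chow's theorem applies on $\mathcal U$.

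Second, for $n\ge4$ the functions $W_0,\dots,W_5$ are smooth on
\[
\Omega=\{\cos\theta_n\sin\phi_n\cos\phi_{n-1}\cos\phi_{n-2}\cos\phi_{n-3}\ne0\},
\]
and $dW_s=W_{s+1}du$ for $s\le4$ along every trajectory in $\Omega$. Call $W_5/120$ the \emph{value} of a configuration. For $Z\subset\R$, let $\Sigma_Z\subset\Omega$ consist of the configurations with $u=W_0=\dots=W_4=0$ and value in $Z$.

In these coordinates a way point asks that a polynomial be tangent to a line at an unspecified real point. This can exclude an interval of values. Put $\zeta=\sqrt{24}-3$ and, for $0<\epsilon<1$,
\[
R(t)=(2\zeta-3)t^3-(1+\epsilon)t .
\]
Note that $R(\pm1)\ne0$. Consider two \emph{patterns} for a polynomial $P$ of degree at most five. For each, let $Z$ be the set of coefficients of $t^5$ among the polynomials that fit it.
\begin{itemize}
\item \emph{Reset:} $P$ and $P'$ agree with $t^5$ and its derivative at $t=-1,0,1$. Then $Z=\{1\}$.
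\item \emph{Gap at} $\lambda\in[1/2,2]$: $P$ and $P'$ agree with $\lambda R$ and $\lambda R'$ at $t=\pm1$, and $P(t)=P'(t)=0$ for some real $t$.
\end{itemize}
In the second case $P=\lambda[R+(b+at)(t^2-1)^2]$. Some $b$ produces a double zero at $t\ne\pm1$ exactly when $a+(R/(t^2-1)^2)'=0$. Using $\zeta^2=15-6\zeta$, this condition becomes:
\begin{equation}\label{eq:gap}
\boxed{t^2(t^2-\zeta)^2+\epsilon(3t^2+1)+(a-1)(t^2-1)^3=0 .}
\end{equation}
The first two terms exceed $c_1\epsilon|t^2-1|^3$ for an absolute constant $c_1>0$. So there is no real root if $|a-1|\le c_1\epsilon$. If $|a-1|\ge10\epsilon$, the left side is negative at $t=0$ or at $t=\sqrt\zeta$, because $3\zeta+1<10(\zeta-1)^3$. It is positive at $t=\pm1$, so it has a root different from $\pm1$. For the gap pattern, therefore:
\begin{equation}\label{eq:Z}
\{a:|a-\lambda|\ge20\epsilon\}\ \subset\ Z\ \subset\ \{a:|a-\lambda|>c_1\epsilon/2\}.
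\end{equation}
The next lemma, proved in Appendix B, enforces a pattern by way points. Nearness of configurations refers to Euclidean distance in the position and the angles.

\begin{lemma}\label{lem:force}
Given a pattern, a finite set $Z_0\subset Z$ and $\eta>0$, there is a finite list of way points such that:
\begin{itemize}
\item[(i)] for each $a\in Z_0$, some trajectory in $\mathcal U$ of length at most $\eta$ starts at $q_a$, follows the list and returns to $q_a$;
\item[(ii)] every trajectory of length at most $1$ which follows the list passes within $\eta$ of $\Sigma_Z$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
Fix $0<\sigma<1$ and an integer $I\ge2$. Put $\epsilon=\sigma/(100I)$ and $a_i=1+i\sigma/I$ for $1\le i\le I$. Let $\eta$ be much smaller than $\epsilon$. The way points are issued in stages, each a list from Lemma~\ref{lem:force}. For a reset take $Z_0=\{1\}$, and for a gap take all the $a_i$ that lie in $Z$.

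Call a stage \emph{long} if the planner uses length greater than $1$ in it. In any other stage, mark a point of $\Sigma_Z$ within $\eta$ of the planner's trajectory. If the preceding stage has a marked point with value $\lambda\in[1/2,2]$, the next stage is the gap at $\lambda$. Otherwise, and at the start, it is a reset. Since the planner is deterministic, this defines a fixed sequence. Suppose it has $n_g$ gaps and $n_r$ resets.

The set $\Sigma_{[1/2,2]}$ is compact in $\Omega$ (Appendix A), and the value is smooth on $\Omega$. Hence the distance from a point of this set to any point of $\Omega$ is at least a constant times the smaller of $1$ and the difference of their values. Length dominates distance up to a constant. By Equation~\ref{eq:Z}, each gap stage together with its predecessor thus has length at least a constant times $\epsilon$. From the start of one reset to the start of the next, either some stage is long, or the marked value goes from $1$ to the outside of $[1/2,2]$. The planner's length is therefore at least
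\begin{equation}\label{eq:lower}
c_2(n_g\epsilon+n_r-1),
\end{equation}
where $c_2>0$ does not depend on $\sigma$, $I$ or $\eta$, provided $\eta/\epsilon$ is small.

Now consider $I$ comparison plans, of which plan $i$ rests at $q_{a_i}$ between stages. Let $\varpi(s)$ be three times the largest length distance in $\mathcal U$ between $q_a$ and $q_{a'}$, for $a,a'\in[1,2]$ with $|a-a'|\le s$. By Chow's theorem, $\varpi(s)\to0$ as $s\to0$. For a reset, every plan travels to $q_1$ and back. For a gap, Equation~\ref{eq:Z} excludes at most one $a_i$, and only that plan travels, to a neighboring value and back. The average length of the plans is at most
\[
c_3+\Big(\varpi(\sigma)+\frac{100\,\varpi(\sigma/I)}{\sigma}+\frac{\eta}{\epsilon}\Big)(n_g\epsilon+n_r),
\]
where $c_3$ covers the initial move. The bracket can be made arbitrarily small by choosing $\sigma$, then $I$, then $\eta$. Letting the number of stages grow and comparing with Equation~\ref{eq:lower} proves the theorem.
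\end{proof}

\section{Fixed Linear Velocity Robots}

Kim and Singh~\cite{ks} also study a unicycle whose linear velocity is a constant $v_c>0$ selected by the optimizer. Let one such constant apply to the whole mission. If the planar path has arc length $S$ and curvature $\kappa$, then:
\begin{equation}\label{eq:fixed}
J=\frac{(1-\mu)S}{v_c}+\frac{\mu v_c}{2}\Big(S+\int\kappa^2ds\Big)\ \ge\ \gamma\sqrt{S\Big(S+\int\kappa^2ds\Big)},
\end{equation}
with equality for the best $v_c$.

\begin{proposition}
For every $T\ge1$, every $\varepsilon>0$ and every causal planner for this robot, randomized or not, there are $T+1$ way points for which a clairvoyant robot of constant linear velocity pays at most $\varepsilon$, while $\E J\ge\gamma T/2$. This holds even if the planner selects $v_c$ after the mission.
\end{proposition}

\begin{proof}
Take $r_1$ small and $r_{t+1}=r_1r_t^2/(2T^2)$. Chord $t$ has length $r_t$ and direction $\psi_t$. Here $\psi_1$ is the initial heading, and $\psi_{t+1}=\psi_t\pm r_t$ with independent fair signs. Over chord $t$, the clairvoyant robot follows the graph $\pm\tan(r_t)\,x^2(x-r_t)/r_t^2$. These arcs join with a continuous heading, and they have bounded curvature and total length $O(r_1)$. The cost is $O(r_1)$.

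The planner fixes its heading at $w_t$ before the next sign is revealed. With probability at least $1/2$, that heading differs from $\psi_{t+1}$ by at least $r_t$. Call the next leg \emph{misaimed} in this case.

Suppose a misaimed leg has $\int|\kappa|\,ds<1$. Its headings then fill an arc shorter than $1$ which contains the chord direction. Hence $\int|\kappa|\,ds\ge r_t$, and its arc length is at most $r_{t+1}/\cos1\le2r_{t+1}$. The Cauchy--Schwarz inequality gives $\int\kappa^2ds\ge T^2/r_1$. Since $S\ge r_1$, Equation~\ref{eq:fixed} gives $J\ge\gamma T$.

Otherwise every misaimed leg has $\int|\kappa|\,ds\ge1$, and Equation~\ref{eq:fixed} gives $J\ge\gamma\int|\kappa|\,ds$. In both cases $J$ is at least $\gamma$ times the number of misaimed legs, whose expectation is at least $T/2$. Some choice of signs attains this bound.
\end{proof}

\section{Conclusion}

This paper considered the energy-time cost of visiting way points that are not known in advance. Optimal point-to-point maneuvers can be arbitrarily poor when concatenated. Nevertheless, every fleet of reversing robots has a deterministic causal planner within a constant factor of any plan that keeps a fixed margin from the jackknife. With four or more trailers, deterministic planners lose this guarantee once the comparison plan may pass the right angle. All planners lose it when the linear velocity is fixed.

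The constant in Theorem~\ref{th:main} comes from a compactness argument and is far too large for practical use. Only the rule for a single unicycle has a small explicit constant. We have not settled the case $\alpha=\pi/2$, nor the case $\alpha>\pi/2$ with one to three trailers or with randomized planners. Obstacles are not treated.

\section*{Appendix A : Derivation of the chained coordinates}

\emph{Regular configurations.} This conversion is classical~\cite{sordalen}. Let $\cos\theta_n>0$, and differentiate with respect to $x$ along driving motions. Equation~\ref{eq:kin} gives
\[
g_1=\tan\theta_n,\qquad \frac{d\theta_j}{dx}=\frac{\tan\phi_j}{L_j\cos\theta_n\prod_{i>j}\cos\phi_i}\quad(1\le j\le n).
\]
By induction, $g_s=A_s\tan\phi_{n+2-s}+B_s$ for $2\le s\le n+1$, where $A_s\ne0$ and $B_s$ depend only on $\theta_n,\dots,\theta_{n+2-s}$. The triangular map to $(x,g_0,\dots,g_{n+1})$ is thus a diffeomorphism onto $\R^{n+3}$. Only $g_{n+1}$ involves $\theta_0$. So the trajectories are those of the chained system
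\[
\dot x=u_1,\qquad \dot g_s=g_{s+1}u_1\quad(s\le n),\qquad \dot g_{n+1}=u_2 .
\]

\emph{Proof of Lemma~\ref{lem:comp}.} Let $d_c$ be the distance of this system for the length $\int\sqrt{u_1^2+u_2^2}\,dt$. It is invariant under translating $x$, and under adding a fixed polynomial of degree at most $n+1$ to $g$. It is homogeneous of degree one under $x\mapsto\lambda x$, $g_s\mapsto\lambda^{n+2-s}g_s$. The quantity $|x-x'|+\|P-P'\|_a$ has the same symmetries. Both are continuous and vanish only for equal arguments, so they are comparable.

The set $Y_{H+1}$ is compact modulo translations of the plane, so the two length functionals are comparable on it. A trajectory which starts in $Y_H$, and is short enough in either sense, stays in $Y_{H+1}$. Also $|p-p'|\le d_Q$. With Equation~\ref{eq:metric}, this proves each inequality of the lemma when its right side is small enough, since the frames then agree.

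In the remaining cases the right side is at least a constant times $1+|p-p'|$. The left side is at most a constant times $1+|p-p'|$. For $d_Q$, this follows from Chow's theorem, compactness and translation invariance. For $d$, it follows from (G3), since $\|P\|_a$ is bounded on $Y_H$. \qed

\emph{Legendre coordinates.} Since $dy=u\,dx$, we have $dW_0=x\,du$. Equation~\ref{eq:kin} gives $d\theta_n/du=\cos^2\theta_n$ and
\[
W_2=L_n\cos^3\theta_n\cot\phi_n,\qquad
\frac{d\theta_j}{du}=\frac{L_n\cos^2\theta_n\tan\phi_j}{L_j\sin\phi_n\prod_{j<i<n}\cos\phi_i}\quad(1\le j<n).
\]
As before, $W_s=A_s\tan\phi_{n+2-s}+B_s$ for $3\le s\le n+1$, with new functions $A_s\ne0$ and $B_s$ of $\theta_n,\dots,\theta_{n+2-s}$. This gives chained coordinates on $\Omega_0$. The formulas for $s\le5$ are smooth on $\Omega$, and for $n\ge4$ those with $s\le4$ do not involve $\theta_0$. Hence $dW_s=W_{s+1}du$ for $s\le4$ along all trajectories in $\Omega$.

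On $\Sigma_{[1/2,2]}$ we have $x=y=0$, the angles $\theta_n,\phi_n,\phi_{n-1},\phi_{n-2}$ take finitely many values, and $\tan\phi_{n-3}$ ranges over finitely many compact intervals. This set is therefore compact in $\Omega$.

\section*{Appendix B : Way points that enforce a pattern}

This appendix proves Lemma~\ref{lem:force}. For each $a\in Z_0$, fix a polynomial $P$ which fits the pattern and has the coefficient $a$. For small $h>0$, put $P_h(u)=h^5P(u/h)$. The configuration $q(ht,P_h)$ has slope $ht$ and position
\[
x=h^4P'(t),\qquad y=h^5\big(tP'(t)-P(t)\big).
\]
Each prescribed $t$ in the pattern thus gives a \emph{station}, whose position and slope do not depend on $a$. The free double zero gives a station at the origin with no prescribed slope. A \emph{round} visits the three stations.

\emph{Prescribed slopes.} At a station with a prescribed slope, let the list go $\lceil\delta^{-3/4}\rceil$ times to the point at distance $\delta$ along that slope, and back. A trajectory of length $\ell$ displaces the last axle sideways by at most $\ell^2/L_n$. If the heading line is off by at least $h^2$ at every departure, the total length is therefore at least $\delta^{-1/4}\sqrt{L_n\sin(h^2)}$. For small $\delta=\delta(h)$, a trajectory of length at most $1$ must then be at the station with slope $ht+O(h^2)$ at some instant.

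A robot at $q(ht,P_h)$ can perform these visits cheaply. It first moves, with length at most $h$, to a nearby regular configuration with the same position and the same $\theta_n$. From there a drive of length $O(\delta)$, with a constant depending on $h$, displaces the last axle by $\delta$. The direction of this displacement tends to the prescribed one as $\delta\to0$. Rotate the whole drive about the station so that its end point is correct. Reaching the rotated starting configuration costs $o(1)$, and the repetitions cost $O(\delta^{1/4})$. For small $\delta(h)$, the whole excursion, including the return to $q(ht,P_h)$, has length at most $3h$.

\emph{Proof of (i).} By moving along $u\mapsto q(u,P_h)$, a robot completes a round with length at most $C'h$, for a constant $C'$ valid for all $a\in Z_0$. Let the list have $\lfloor\eta/(2C'h)\rfloor$ rounds. Since $P_h\to au^5$, the moves from and to $q_a$ have length $o(1)$. Thus (i) holds for small $h$.

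\emph{Proof of (ii).} Suppose (ii) fails for a sequence $h\to0$. Each offending trajectory has a round of length $O(h)$. In this round $u=O(h)$, and $u$ takes values $-h+O(h^2)$ and $h+O(h^2)$. Since
\[
\dot u=\frac{v\sin\phi_n}{L_n\cos^2\theta_n}\prod_{j<n}\cos\phi_j ,
\]
the coefficient of $v$ is bounded away from zero at some point of the round. Along a subsequence, the rounds therefore shrink to a configuration $q_*\in\Omega$ with $u=0$.

Let $S_h$ be the polynomial of degree at most five with $S_h^{(s)}(u)=W_s$, $0\le s\le5$, at the start of the round. Throughout the round $W_5-S_h^{(5)}=O(h)$. Integrating $dW_s=W_{s+1}du$ gives $W_s-S_h^{(s)}(u)=O(h^{6-s})$. Hence $U_h(t)=h^{-5}S_h(ht)$ has the values and derivatives required by the pattern, up to $O(h)$, at three bounded points. Those which are prescribed converge to their prescribed positions.

We claim that $U_h$ is bounded. For a reset, this follows from Hermite interpolation. For a gap, let $t_\pm\to\pm1$ be the prescribed points and $t_0$ the third point, and write
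\[
U_h=R_h+(b_h+a_ht)(t-t_-)^2(t-t_+)^2
\]
with $R_h$ of degree at most three. Then $R_h\to\lambda R$, and $a_h$ tends to the value of $q_*$.

Suppose $|b_h|\to\infty$ along a subsequence. Since $U_h(t_0)\to0$, we may assume that $t_0\to1$, the case $t_0\to-1$ being the same. Between $t_0$ and $t_+$ we have $U_h''/b_h\to8$, so $U_h'$ is monotone there. It is bounded at both ends, so $U_h(t_+)-U_h(t_0)\to0$. This contradicts $R(1)\ne0$, and the claim follows.

A subsequence of $U_h$ thus converges to a polynomial which fits the pattern, with a coefficient $a\in Z$ of $t^5$. Then $S_h\to au^5$, so $q_*\in\Sigma_Z$. The offending trajectories approach $q_*$, which is a contradiction. \qed

\end{document}
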